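# On the Computational Power of Local Privacy: Polynomial-Time Local Learners Go Beyond Statistical Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Locally private learning is commonly identified with statistical query (SQ) learning, following a theorem of Kasiviswanathan, Lee, Nissim, Raskhodnikova and Smith. That theorem preserves running time only for *transparent* randomizers, whose output probabilities can be computed efficiently. It leaves open whether the two models coincide in polynomial time. We show that, under standard cryptographic assumptions, they do not.

Assuming learning with errors (LWE) and decisional Diffie–Hellman (DDH), we construct a concept class that a two-round protocol with pure local privacy learns in polynomial time under every distribution. No polynomial-time SQ algorithm learns this class with non-negligible advantage. The privacy guarantee is information-theoretic and holds for all inputs. A second class separates the models under the uniform distribution, and LWE alone suffices for approximate privacy. The lower bounds extend to all efficient protocols in which each user sends logarithmically many bits. Finally, some hardness assumption is necessary: the models coincide if $\mathsf{NP}\subseteq\mathsf{BPP}$.

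## 1 Introduction

Under local differential privacy, each user randomizes her own example before the learner sees it. The basic structural result about this model is its equivalence [1] with the SQ model of Kearns [2]. A class is locally learnable from polynomially many users if and only if it is learnable from polynomially many queries of inverse-polynomial tolerance.

The two directions differ computationally. An efficient SQ learner always gives an efficient local learner. The reverse simulation uses rejection sampling, and its queries must evaluate the probability that a randomizer sends a given message on a given example. It is therefore shown to be efficient only for transparent randomizers [1]. A randomizer can be easy to run even though these probabilities are hard to compute.

**Contribution.** We ask: *does every polynomial-time locally private learner have a polynomial-time SQ counterpart?* The answer is no.

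- Under LWE and DDH, there is a class that is efficiently learnable with pure local privacy under every distribution, but is not even weakly learnable by an efficient SQ algorithm (Theorem 2). The class does not depend on the privacy or accuracy parameters.
- A separation also holds under the uniform distribution, where the local learner identifies the target exactly (Theorem 3).
- Both lower bounds apply to fully interactive, non-private protocols in which each user sends $O(\log n)$ bits. Efficient local protocols therefore cannot always be compressed efficiently (Corollary 1).
- Any separation for pure privacy implies $\mathsf{NP}\not\subseteq\mathsf{BPP}$ (Proposition 2).

The idea is that a user can privately answer an *encrypted* query, returning a ciphertext that neither she nor the learner can read. We arrange that encrypted answers from two subpopulations together release the decryption key, while either subpopulation alone looks random. A statistical query is linear in the distribution, so it cannot combine the two.

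**Related work.** To our knowledge, the simulation for transparent randomizers [1] is the strongest previous result on this question. General methods for shortening local messages likewise evaluate output probabilities or their ratios [3, 4, 5]. Feldman and Kanade [6] separate query complexity from running time within the SQ model.

The closest construction is due to Bun et al. [7], who separate efficient central privacy from efficient replicability using rerandomizable encryption. We borrow their idea of privately releasing a rerandomized ciphertext. In their task, a ciphertext is itself the solution. A learner must instead produce a usable predictor, which is the main difficulty here. Appendix A credits further ingredients.

## 2 Preliminaries

**Learning.** The size parameter $\lambda\ge2$ ranges over powers of two. A concept class consists of polynomial-size circuits $c:\{0,1\}^n\to\{0,1\}$, where $\lambda\le n\le\mathrm{poly}(\lambda)$. An example is a pair $z=(x,b)$ with $b=c(x)$. A learner must output a circuit with error at most $\alpha$, with probability at least $1-\zeta$. It is *efficient* if it runs in time $\mathrm{poly}(\lambda,1/\alpha,\log(1/\zeta))$.

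**Local learners.** A randomizer $R$ is $(\epsilon,\delta)$-private if
$$\Pr[R(z)\in E]\le e^\epsilon\Pr[R(z')\in E]+\delta$$
for every event $E$ and all $z,z'\in\{0,1\}^{n+1}$. Privacy is *pure* if $\delta=0$.

Each user holds one independent example. A local learner approaches each user once, with a private randomizer that may depend on earlier messages. Within a *round*, all randomizers are chosen in advance. Running time includes the users' computation and may also be polynomial in $1/\epsilon$.

We take $\epsilon\le1$ and fix a power of two $\theta\in(\epsilon/6,\epsilon/3]$, so that
$$\frac{1+\theta}{1-\theta}\le1+3\theta\le e^\epsilon. \tag{1}$$
For a function $f$ with values in $\{-1,0,1\}$, *randomized response* sends a random sign with mean $\theta f(z)$. It is $(\epsilon,0)$-private by (1). It estimates $\mathbb Ef$ within $\tau$, with probability $1-\zeta$, from $O(\log(2/\zeta)/(\epsilon\tau)^2)$ users.

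**SQ learners and bit learners.** An SQ learner submits circuits $\phi:\{0,1\}^{n+1}\to[0,1]$ and receives $\mathbb E\phi$ up to an arbitrary error of at most $\tau$. Efficiency also requires $1/\tau$ to be polynomial.

We prove our lower bounds in a more permissive model. An *$\ell$-bit learner* repeatedly selects a user and a Boolean circuit, and receives the value of the circuit on that user's example. It may revisit users in any order, but asks each at most $\ell$ questions. It need not be private. It is efficient if it has size $\mathrm{poly}(\lambda)$, and it may be non-uniform and randomized. In particular, it can supply any random bits that the users need.

An SQ learner can be run as a 1-bit learner with polynomial overhead. To answer $\phi$, average $\lceil\lambda/\tau^2\rceil$ bits from fresh users, where each bit has conditional mean $\phi(z)$. By Hoeffding's inequality, each answer is valid except with probability $2e^{-2\lambda}$.

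**Cryptographic tools.** We write $X\approx Y$ if polynomial-size circuits distinguish $X$ from $Y$ with only negligible advantage. LWE refers to the usual assumption with subexponential modulus-to-noise ratio. DDH is assumed in prime-order subgroups of $\mathbb Z_p^*$. We use the following published consequences of LWE.

- **(T1) Weak pseudorandom functions [8].** There is a Boolean function $F_k(a)$, computable in logarithmic depth from $(k,a)$, with the following property. For a random key $k$ and independent uniform strings $a_i$, any polynomial number of pairs $(a_i,F_k(a_i))$ is indistinguishable from uniform.

- **(T2) Leveled homomorphic encryption [9].** For any polynomial depth bound $\Delta$, there is a semantically secure, perfectly correct public-key scheme that evaluates circuits of depth $\Delta$ on ciphertexts. Evaluation takes time polynomial in $\lambda$ and the circuit size. The format of an evaluated ciphertext, and its decryption circuit, depend on the evaluated circuit only through its number of outputs.

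- **(T3) Lockable obfuscation [10, 11], with perfect correctness [12].** Let $f$ be a circuit with $\lambda$ output bits. The efficient algorithm $\mathsf{Lock}(f,y,\mathsf{msg})$ returns a circuit $O$ such that $O(u)=\mathsf{msg}$ if $f(u)=y$, and $O(u)=\bot$ otherwise. Suppose $y$ is uniform and independent of $f$, $\mathsf{msg}$ and the distinguisher's side information. Then $O$ is indistinguishable from a circuit simulated from the size parameters alone.

- **(T4) Non-interactive zero-knowledge proofs for $\mathsf{NP}$ [13, 14].** Honest proofs are accepted. Except with negligible probability, the reference string $\mathsf{crs}$ is *sound*: no false statement of the prescribed length has an accepted proof. A simulator can generate $\mathsf{crs}$ with a trapdoor, and then generate each proof from the statement and the trapdoor alone. On polynomially many adaptively chosen true statements, the simulation is indistinguishable from honest generation.

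- **(T5) Statistically sender-private oblivious transfer [15].** The receiver sends a message that computationally hides a bit $b$. From the sender's response on $(\mu_0,\mu_1)$, the receiver recovers $\mu_b$. For every first message, even a malformed one, there is a bit $b^*$ such that the responses on $(\mu_0,\mu_1)$ and $(\mu_{b^*},\mu_{b^*})$ are negligibly close in total variation.

## 3 Local Privacy under Encryption

We begin with two examples. The first shows where non-transparent randomizers come from, and the second shows why they do not immediately help a learner.

**Example 1 (Encrypted randomized response).** Suppose a user holds an encrypted bit, and ciphertexts can be perfectly rerandomized. With probability $\theta$ she sends a rerandomized copy. Otherwise she sends an encryption of a random bit. The message is distributed as a fresh encryption of a randomized response, so it is private even against unbounded observers. Computing its probabilities would require decryption.

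**Example 2 (Who holds the key?).** If the learner holds the key in Example 1, an SQ learner can place that key inside its queries. If nobody holds the key, the messages are of no evident use for prediction. Moreover, a public key learned from the users may be malformed, and privacy must survive this too.

We first deal with malformed keys.

**Definition 1 (Oblivious evaluation).** Let $G(k,u)$ be a Boolean function. A *$\delta$-oblivious evaluation scheme* consists of efficient algorithms
$$(\mathsf{ek},\mathsf{dk})\leftarrow\mathsf{Ask}(k),\qquad w\leftarrow\mathsf{Reply}(\mathsf{ek},u),\qquad \mathsf{Read}(\mathsf{dk},w)$$
with three properties.

1. For honestly generated keys, $\mathsf{Read}(\mathsf{dk},w)=G(k,u)$.
2. For every $k$, the key $\mathsf{ek}$ is indistinguishable from one generated by $\mathsf{Ask}(0)$.
3. For **every string** $\mathsf{ek}$, there are $k^*$ and distributions $Q_0,Q_1$ such that, for all $u$, the law of $\mathsf{Reply}(\mathsf{ek},u)$ is within total variation distance $\delta$ of $Q_{G(k^*,u)}$.

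**Lemma 1.** *If $G$ has efficiently constructible circuits of logarithmic depth, then it has an oblivious evaluation scheme with $\delta=0$ under DDH, and with negligible $\delta$ under LWE.*

The lemma is a standard combination of [16, 17, 18, 19]. Appendix B includes a proof because pure privacy needs the exact form of property 3. From now on we use
$$G\big(k,(a,m,t)\big)=\big(t\wedge F_k(a)\big)\oplus m,\qquad m,t\in\{0,1\}.$$

## 4 A Meta Algorithm for Local Learning

Both of our concept classes are built around a public string $v$, which we call a *vault*. It releases its secret $s$ once enough encrypted answers have been collected.

> **Algorithm 1: Generating a vault**
>
> 1. Draw a key $k$ for $F$ and independent uniform strings $y^0,y^1\in\{0,1\}^\lambda$.
> 2. Draw $(\mathsf{ek},\mathsf{dk})\leftarrow\mathsf{Ask}(k)$.
> 3. Draw keys $(\mathsf{pk},\mathsf{sk})$ for (T2), with $\Delta=\mathrm{depth}(\mathsf{Read})+O(\lambda)$. Let $\mathsf{ct}\leftarrow\mathsf{Enc}_{\mathsf{pk}}(\mathsf{dk})$.
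> 4. Draw $O\leftarrow\mathsf{Lock}\big(\mathsf{Dec}_{\mathsf{sk}},\,y^0\oplus y^1,\,(k,\mathsf{dk})\big)$.
> 5. Return $v=(\mathsf{ek},\mathsf{pk},\mathsf{ct},O)$ and $s=(k,y^0,y^1)$.

For a *side* $\beta\in\{0,1\}$ and an index $j\in[\lambda]$, a *$(\beta,j)$-token* is a pair
$$\big(a,\;F_k(a)\oplus y^\beta_j\big).$$
The token is *random* if $a$ is uniform. Each application will specify efficient maps $\mathsf{tok}_{\beta,j}$ that send an example to a pair $(a,m)$ or to $\bot$.

> **Algorithm 2: Opening a vault with local privacy**
>
> **Input:** a string $v$, maps $\mathsf{tok}_{\beta,j}$, and parameters $\gamma,\epsilon,\zeta$.
>
> 1. Let $M$ be the least odd integer with $M\ge2\ln(4\lambda/\zeta)/(\theta\gamma)^2$. Assign $M$ fresh users to each $(\beta,j)$.
> 2. A user with $\mathsf{tok}_{\beta,j}(z)=(a,m)$ sets $u=(a,m,1)$ with probability $\theta$. In every other case she sets $u=(0,m',0)$ for a uniform bit $m'$. She sends $\mathsf{Reply}(\mathsf{ek},u)$.
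> 3. Build circuits $Y^0,Y^1$ with the replies hard-wired. The $j$-th bit of $Y^\beta(d)$ is the majority of $\mathsf{Read}(d,w)$ over the replies $w$ assigned to $(\beta,j)$.
> 4. If $M\le2^\lambda$, evaluate $Y^0\oplus Y^1$ homomorphically on $\mathsf{ct}$ and apply $O$ to the result. If $M>2^\lambda$, do this instead for each of the $2^\lambda$ constant circuits with $\lambda$ outputs.
> 5. If $O$ returns a pair $(k,\mathsf{dk})$, output $\big(k,Y^0(\mathsf{dk}),Y^1(\mathsf{dk})\big)$.

**Proposition 1 (Privacy and utility).** *Algorithm 2 uses one round and runs in time $\mathrm{poly}(\lambda,M)$. For every input, its randomizers are $(\epsilon,4\delta)$-private, where $\delta$ is as in Lemma 1.*

*Suppose also that $(v,s)$ is an output of Algorithm 1, and that each $\mathsf{tok}_{\beta,j}(z)$ is a $(\beta,j)$-token with probability at least $\gamma$ and is $\bot$ otherwise. Then the algorithm outputs $s$ with probability at least $1-\zeta/2$.*

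**Remark 1.** The replies are aggregated outside the obfuscated circuit. This is why one vault of fixed size works for every $\epsilon$, $\gamma$ and $\zeta$.

Tokens from both sides open the vault. Tokens from one side reveal nothing to an efficient observer.

**Lemma 2 (One side looks random).** *Fix $\beta$ and draw $(v,s)$ from Algorithm 1. Let $W$ list polynomially many independent random $(\beta,j)$-tokens for each $j$. Then $(v,W)\approx(v,U)$, where $U$ is an independent uniform string.*

Both proofs are in Appendix C.

## 5 Separating Local Privacy from Statistical Queries

### 5.1 A Master Lower Bound

The next theorem turns pseudorandomness of each component of a mixture into hardness of the whole mixture. The mixture itself need not be pseudorandom.

**Theorem 1 (Master theorem).** *Let $(v,s)$ be any random pair. Consider distributions on labeled examples*
$$D=\sum_\beta p_\beta D^\beta_{v,s},\qquad N=\sum_\beta p_\beta N^\beta_v,$$
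*with fixed weights $p_\beta$, where $N$ and each $N_v^\beta$ can be sampled efficiently given $v$. Consider an $\ell$-bit learner of size $S$ that is given $v$ and asks at most $T$ questions.*

*Suppose that for each $\beta$, circuits of size $\mathrm{poly}(S,\lambda)$ that are given $v$ distinguish two independent samples of $D^\beta_{v,s}$ from two independent samples of $N^\beta_v$ with advantage at most $\nu$. Then the learner's expected error when trained and tested on $D$ differs from its expected error when trained and tested on $N$ by at most*
$$2\,(T+1)^{3/2}\,2^{\ell/2}\,\nu^{1/4}. \tag{2}$$

The expectations include the choice of $(v,s)$. The bound is negligible when $\nu$ is negligible, $T$ is polynomial and $\ell=O(\log\lambda)$. All proofs for this section are in Appendix D.

### 5.2 Applications

**Distribution-free learning.** Positive examples will carry tokens from side 1, and well-formed negative examples will carry tokens from side 0. If either kind is rare, prediction is easy. If both are common, the learner opens the vault. A zero-knowledge proof lets the learner recognize well-formed examples.

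Draw $(v,s)$ from Algorithm 1. Draw an independent public key $\mathsf{pk}'$ for (T2), and let $\mathsf{com}\leftarrow\mathsf{Enc}_{\mathsf{pk}'}(s)$. Call a list $\sigma=(a_j,m_j)_{j\le\lambda}$ a *$\beta$-list for $s$* if its $j$-th entry is a $(\beta,j)$-token for every $j$. Draw $\mathsf{crs}$ for the following $\mathsf{NP}$ statement about $(\mathsf{pk}',\mathsf{com},\sigma)$:

> There exist $s'$, $r$ and $\beta$ such that $\mathsf{com}=\mathsf{Enc}_{\mathsf{pk}'}(s';r)$ and $\sigma$ is a $\beta$-list for $s'$.

Put $\mathsf{pp}=(v,\mathsf{pk}',\mathsf{com},\mathsf{crs})$. An input $x=(\mathsf{pp}',\sigma,\pi)$ is *valid* if $\mathsf{pp}'=\mathsf{pp}$ and $\pi$ is an accepted proof for $\sigma$. Define
$$c_{\mathsf{pp},s}(x)=\mathbf 1\{x\text{ is valid and }\sigma\text{ is a 1-list for }s\}.$$
The class $\mathcal C$ contains these concepts for all outcomes in which $\mathsf{crs}$ is sound and $y^0\ne y^1$.

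**Theorem 2 (Distribution-free separation).** *Assume LWE and DDH.*

1. *For every $\epsilon\in(0,1]$, the class $\mathcal C$ has an efficient two-round $(\epsilon,0)$-private local learner that succeeds under every distribution.*
2. *For every efficient $O(\log\lambda)$-bit learner, there are a concept in $\mathcal C$ and a distribution on which its expected error is at least $1/2-\mathrm{negl}(\lambda)$. In particular, $\mathcal C$ is not weakly learnable by an efficient SQ algorithm.*

*Under LWE alone, the same statements hold with $(\epsilon,\mathrm{negl}(\lambda))$-privacy.*

**The uniform distribution.** The hard distribution in Theorem 2 depends on the concept. To fix the distribution, we place the vault in the labels. Pad $v$ so that its length is a power of two. Parse an input as $x=(t,i,\beta,j,a)$, with $t,j\in[\lambda]$, $i\in[|v|]$ and $\beta\in\{0,1\}$. The class $\mathcal U$ consists of the concepts
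$$c_{v,s}(x)=\begin{cases}v_i,&t=1,\\ F_k(a)\oplus y_j^\beta,&t\ne1,\end{cases}$$
for all outputs $(v,s)$ of Algorithm 1.

**Theorem 3 (Uniform-distribution separation).** *Assume LWE and DDH, and let $x$ be uniform.*

1. *For every $\epsilon\in(0,1]$, an efficient two-round $(\epsilon,0)$-private local learner identifies any target in $\mathcal U$ exactly, with probability at least $1-\zeta$.*
2. *Every efficient $O(\log\lambda)$-bit learner has expected error at least $1/2-1/(2\lambda)-\mathrm{negl}(\lambda)$ on some target in $\mathcal U$. In particular, $\mathcal U$ is not efficiently SQ learnable.*

*Under LWE alone, the same statements hold with $(\epsilon,\mathrm{negl}(\lambda))$-privacy.*

**Remark 2.** Some inverse-polynomial advantage is unavoidable in Theorem 3. For a fixed distribution, polynomial query complexity already implies efficient non-uniform weak SQ learning [6, 20].

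**Corollary 1.** *Assume LWE and DDH. The following hold for both learning problems.*

1. *Polynomially many statistical queries suffice if computation is unrestricted. However, no efficient local learner with pure privacy and transparent randomizers succeeds.*
2. *The local learner cannot be replaced by an efficient protocol with $O(\log n)$ bits per user, even with public randomness, full interaction and no privacy.*
3. *Suppose the tools are secure against size $2^{\lambda^c}$ with advantage $2^{-\lambda^c}$, for some $c>0$. Then, for some $c'>0$, learners of size $2^{\lambda^{c'}}$ with $\lambda^{c'}$ bits per user also fail.*

**Remark 3.** Our protocols remain private when their messages are shuffled, or stored by a streaming algorithm whose memory is exposed. The separations therefore also apply to efficient two-round robust shuffle learners and efficient pan-private learners. See [21] for these models.

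We finish by showing that a computational assumption cannot be avoided.

**Proposition 2.** *If $\mathsf{NP}\subseteq\mathsf{BPP}$, every class with an efficient $(1,0)$-private local learner has an efficient SQ learner for the same distributions.*

## 6 Conclusion

Under standard assumptions, the equivalence between local privacy and statistical queries fails in polynomial time, both for distribution-free learning and under the uniform distribution. Query lower bounds still transfer to local learners, but computational SQ lower bounds in general do not. A private message can carry very little information about its sender and still be impossible to replace efficiently with a short one.

## A Additional Related Work

**Statistical queries and communication.** Steinhardt, Valiant and Wager [22] relate learning from few bits per example to SQ learning. The first step in the proof of Theorem 1 is a computational version of the second-moment argument behind classical SQ lower bounds [20].

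**Cryptographic techniques.** Property 3 of Definition 1 is a form of malicious circuit privacy [23]. Lockable obfuscation has been used to build counterexamples since its introduction [10, 11]. Opening a lock by computing its target under homomorphic encryption follows the homomorphic trapdoor technique of [24]. Bun and Zhandry [25] attach sound zero-knowledge proofs to ciphertexts to obtain learnability under all distributions, and we use proofs for the same purpose.

## B Proof of Lemma 1

**Randomizing the computation.** By Barrington's theorem [16], there are a polynomial length $L$, indices $\iota(1),\dots,\iota(L)$ independent of $u$, and efficiently computable permutations $\omega_{i,b}(u)\in S_5$ such that
$$\prod_{i=1}^L\omega_{i,k_{\iota(i)}}(u)=\xi^{G(k,u)}.$$
Here $\xi$ is a fixed 5-cycle. An instruction that reads a bit of $u$ is represented by taking $\omega_{i,0}(u)=\omega_{i,1}(u)$.

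Following Kilian [17], $\mathsf{Reply}$ draws uniform $\eta_1,\dots,\eta_{L-1}\in S_5$, sets $\eta_0=\eta_L=\mathrm{id}$, and computes
$$\mu_{i,b}=\eta_{i-1}^{-1}\,\omega_{i,b}(u)\,\eta_i.$$
For any fixed $k^*$, the tuple $(\mu_{i,k^*_{\iota(i)}})_{i\le L}$ is uniform among tuples with product $\xi^{G(k^*,u)}$. Its law thus depends on $u$ only through $G(k^*,u)$. It remains to transmit the values $\mu_{i,b}$ so that the reply depends on just one such tuple.

**Under DDH.** We use the transfer protocol of [18, 19]. Identify $S_5$ with $\{0,\dots,119\}$. The algorithm $\mathsf{Ask}$ chooses a subgroup $\langle g\rangle\subseteq\mathbb Z_p^*$ of prime order $q>120$, a uniform $\chi\in\mathbb Z_q$, and $h=g^\chi$. It forms ElGamal ciphertexts
$$(A_j,B_j)=(g^{\rho_j},\,h^{\rho_j}g^{k_j})$$
with independent uniform $\rho_j$. The key $\mathsf{ek}$ contains $(p,q,g,h)$ and these ciphertexts, and $\mathsf{dk}=(p,q,g,\chi,k)$. Property 2 is the semantic security of ElGamal.

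$\mathsf{Reply}$ checks that $p$ and $q>120$ are prime, that $g$ has order $q$, and that the other elements lie in $\langle g\rangle$. These checks take deterministic polynomial time. If one fails, it returns $\bot$, and property 3 is trivial. Otherwise, for each $(i,b)$ and with $j=\iota(i)$, it draws fresh uniform $r,t\in\mathbb Z_q$ and sends
$$\big(g^rA_j^t,\;\;h^r(B_jg^{-b})^t\,g^{\mu_{i,b}}\big). \tag{3}$$

Every key that passes the checks can be written as $h=g^\chi$, $A_j=g^{\rho_j}$ and $B_j=h^{\rho_j}g^{\kappa_j}$, for some $\chi,\rho_j,\kappa_j\in\mathbb Z_q$. Put $r'=r+t\rho_j$, which is uniform and independent of $t$. Then (3) equals
$$\big(g^{r'},\;h^{r'}g^{\,t(\kappa_j-b)+\mu_{i,b}}\big).$$
If $\kappa_j=b$, this is a fresh encryption of $\mu_{i,b}$. Otherwise it is uniform on $\langle g\rangle^2$.

For an honest key, $\mathsf{Read}$ decrypts the pairs with $b=k_{\iota(i)}$, searching over 120 exponents for each, and multiplies the resulting permutations. This gives property 1.

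For an arbitrary key, set $k_j^*=\mathbf 1\{\kappa_j=1\}$. Every pair with $b\ne k^*_{\iota(i)}$ is uniform and independent of the rest. The reply is therefore a randomized function of $(\mu_{i,k^*_{\iota(i)}})_{i\le L}$, and this function depends only on $\mathsf{ek}$. This gives property 3 with $\delta=0$.

**Under LWE.** Let $\mathsf{ek}$ contain a receiver message from (T5) for each bit $k_j$, and let $\mathsf{dk}$ contain the receiver's states. For each $i$, $\mathsf{Reply}$ answers message $\iota(i)$ on $(\mu_{i,0},\mu_{i,1})$, using fresh randomness. Properties 1 and 2 follow from (T5).

For an arbitrary $\mathsf{ek}$, let $k_j^*$ be the bit that (T5) associates with its $j$-th message. Replace both inputs of the $i$-th response by $\mu_{i,k^*_{\iota(i)}}$, for each $i$ in turn. These $L$ replacements change the reply by a negligible amount in total variation, which gives property 3. ∎

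*Sampling with fair coins.* Uniform elements of $\mathbb Z_q$ and $S_5$ are drawn by rejection sampling. To obtain a strict time bound, a user sends $\bot$ if a fixed number of trials is exhausted. This event is independent of her example, so privacy is unaffected. Polynomially many trials make its total probability over all users at most $\zeta/4$. We reserve this amount in Appendix D.

## C Proofs for Section 4

### C.1 Proof of Proposition 1

**Privacy.** Fix any input, and take $k^*,Q_0,Q_1$ from Definition 1. For every $k^*$ we have $G(k^*,(0,m',0))=m'$. So, for every example $z$, the bit $G(k^*,u)$ equals one with some probability
$$p_z\in\left[\tfrac{1-\theta}2,\tfrac{1+\theta}2\right].$$
The law of the message is within distance $\delta$ of $P_z=p_zQ_1+(1-p_z)Q_0$. By (1), $P_z(E)\le e^\epsilon P_{z'}(E)$ for all $z,z',E$. Hence
$$\Pr[R(z)\in E]\le e^\epsilon\Pr[R(z')\in E]+(1+e^\epsilon)\delta,$$
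and $1+e^\epsilon\le4$.

**Utility.** Consider a user assigned to $(\beta,j)$. With probability at least $\theta\gamma$ she uses a token, and her reply then reads as $F_k(a)\oplus m=y_j^\beta$. Otherwise it reads as a uniform bit. Each reply is therefore correct with probability at least $(1+\theta\gamma)/2$, independently across users.

By Hoeffding's inequality, each majority is wrong with probability at most $\exp(-M\theta^2\gamma^2/2)\le\zeta/(4\lambda)$. So, with probability at least $1-\zeta/2$, we have $Y^\beta(\mathsf{dk})=y^\beta$ for both sides.

Suppose $M\le2^\lambda$. Majority has circuits of size $\mathrm{poly}(M)$ and depth $O(\log M)$, so $Y^0\oplus Y^1$ has depth at most $\Delta$. The evaluated ciphertext decrypts to $y^0\oplus y^1$, and $O$ returns $(k,\mathsf{dk})$.

Suppose $M>2^\lambda$. Exactly one constant circuit opens $O$, and trying all of them takes time $2^\lambda\mathrm{poly}(\lambda)\le M\,\mathrm{poly}(\lambda)$.

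In both cases the output is $s$ and the running time is $\mathrm{poly}(\lambda,M)$. ∎

### C.2 Proof of Lemma 2

Starting from $(v,W)$, we make four indistinguishable changes.

1. Replace $O$ by a simulated circuit. The string $y^{1-\beta}$ is used only in the target $y^0\oplus y^1$. The target is therefore uniform and independent of $(\mathsf{sk},k,\mathsf{dk},\mathsf{ek},\mathsf{pk},\mathsf{ct},W)$, and (T3) applies.
2. Replace $\mathsf{ct}$ by an encryption of zeros. Since $\mathsf{sk}$ is no longer used, (T2) applies.
3. Replace $\mathsf{ek}$ by a key from $\mathsf{Ask}(0)$. Since $\mathsf{dk}$ is no longer used, property 2 of Definition 1 applies.
4. Replace the values $F_k(a)$ by independent uniform bits. Since $k$ now appears only in these values, (T1) applies.

The result is $(v^*,U)$, where $v^*$ is a simulated vault and $U$ is an independent uniform string. Discarding the second component shows that $v\approx v^*$. Therefore $(v,W)\approx(v^*,U)\approx(v,U)$. ∎

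## D Proofs for Section 5

### D.1 Proof of Theorem 1

**Step 1: one efficiently generated event.** Let $\Psi$ be a Boolean circuit generated from $v$ and independent coins by a procedure of size $\mathrm{poly}(S,\lambda)$. We identify $\Psi$ with the set of examples that it accepts. We claim that
$$\mathbb E\,|D(\Psi)-N(\Psi)|\le\sqrt{2\nu}. \tag{4}$$

Fix $\beta$. Given $(v,z,z')$, a distinguisher generates $\Psi$, draws $\tilde z,\tilde z'$ independently from $N_v^\beta$, and computes
$$X=\big(\Psi(z)-\Psi(\tilde z)\big)\big(\Psi(z')-\Psi(\tilde z')\big)\in\{-1,0,1\}.$$
It accepts with probability $(1+X)/2$.

Condition on $(v,s,\Psi)$. The two factors of $X$ are then independent. If $z,z'$ come from $N_v^\beta$, the mean of $X$ is zero. If they come from $D^\beta_{v,s}$, the mean is $(D^\beta_{v,s}(\Psi)-N_v^\beta(\Psi))^2$. Hence
$$\mathbb E\big(D^\beta_{v,s}(\Psi)-N_v^\beta(\Psi)\big)^2\le2\nu.$$
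Jensen's inequality and averaging over $\beta$ give (4).

**Step 2: coupling two executions.** We may assume that $\ell\ge1$ and that exactly $T$ questions are asked. Append one more, which asks a fresh user whether the output hypothesis errs on her example. The mean of this last answer is the expected error. It suffices to couple the executions on $D$ and $N$ so that their answers differ with probability at most (2).

Give both executions the same $(v,s)$ and the same learner coins. Number the users in order of first contact. Suppose the executions agree before step $t$, when the learner asks some user the question $\psi$. Let $A$ be the set of examples consistent with her earlier answers, and put $A_b=A\cap\{\psi=b\}$.

Given the coins, a history constrains each user's example separately. Her conditional law is therefore $D(\cdot\mid A)$ in one execution and $N(\cdot\mid A)$ in the other. Write $d_b=D(A_b)$ and $n_b=N(A_b)$, and let $\Gamma_t=|d_0-n_0|+|d_1-n_1|$. Then
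$$\left|\frac{d_1}{d_0+d_1}-\frac{n_1}{n_0+n_1}\right|
=\frac{|d_1(n_0-d_0)-d_0(n_1-d_1)|}{D(A)\,N(A)}
\le\frac{\Gamma_t}{N(A)}.$$

Couple the next answers maximally. A history is shared by both executions with at most its probability under $N$. Let $\mathbb E_N$ denote expectation over $(v,s)$ and the execution on $N$. The first disagreement then occurs at step $t$ with probability at most
$$\mathbb E_N\min\left\{1,\frac{\Gamma_t}{N(A)}\right\}
\le\sqrt{\mathbb E_N[\Gamma_t]\;\mathbb E_N\!\left[\frac1{N(A)}\right]}. \tag{5}$$
Here we used $\min\{1,x\}\le\sqrt x$ and the Cauchy–Schwarz inequality.

**Step 3: bounding the two factors.** The execution on $N$ can be generated efficiently from $v$ alone, together with circuits for $A_0$ and $A_1$. By (4),
$$\mathbb E_N[\Gamma_t]\le2\sqrt{2\nu}.$$

For a fixed user $i$, let $A^{(i)}$ be her consistent set before step $t$. Condition on $v$, the coins and all other users' examples. Replacing her example by any member of $A^{(i)}$ leaves the history unchanged. The possible sets $A^{(i)}$ therefore partition the example space. They are the leaves of a binary decision tree of depth at most $\ell$, so there are at most $2^\ell$ of them.

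Each cell of positive probability contributes exactly one to the conditional mean of $1/N(A^{(i)})$. That mean is thus at most $2^\ell$. Since $A$ is one of $A^{(1)},\dots,A^{(T+1)}$,
$$\mathbb E_N[1/N(A)]\le(T+1)2^\ell.$$

Substituting into (5) and summing over the $T+1$ steps gives
$$(T+1)\sqrt{2\sqrt{2\nu}\,(T+1)2^\ell}\le2(T+1)^{3/2}2^{\ell/2}\nu^{1/4}.\qquad∎$$

### D.2 Proof of Theorem 2

**The local learner.** Fix a concept in $\mathcal C$ and any distribution. By perfect correctness of encryption, $s$ is the only possible plaintext of $\mathsf{com}$. By soundness, every valid input therefore contains a 0-list or a 1-list for $s$. It follows that a valid example with label $\beta$ contains a $\beta$-list.

Let $p_\beta=\Pr[x\text{ is valid and }b=\beta]$. All positive examples are valid, so
$$\mathbb E[b]=p_1,\qquad \mathbb E\big[b\,(2\mathsf{pp}'_i-1)\big]=p_1(2\mathsf{pp}_i-1)\quad\text{for every }i. \tag{6}$$

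Every estimate below uses randomized response on a fresh group of users. Choose the group sizes so that, with probability at least $1-\zeta/4$, all estimates are within $\alpha/8$ of their means.

*Round 1.* Estimate the quantities in (6). If $\hat p_1\le\alpha/2$, output the constant 0, which has error at most $5\alpha/8$. Otherwise $p_1>3\alpha/8$, and the signs of the remaining estimates determine $\mathsf{pp}$ exactly.

*Round 2.* Validity can now be tested efficiently. Estimate $p_0$. In parallel, run Algorithm 2 with $\gamma=\alpha/4$ and
$$\mathsf{tok}_{\beta,j}(x,b)=\begin{cases}(a_j,m_j),&x\text{ is valid and }b=\beta,\\ \bot,&\text{otherwise}.\end{cases}$$
If $\hat p_0\le\alpha/2$, output the validity test, which has error $p_0\le5\alpha/8$. Otherwise $p_0,p_1\ge\gamma$. Proposition 1 then recovers $s$ except with probability $\zeta/2$, and the learner outputs $c_{\mathsf{pp},s}$.

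Including the allowance for sampling, the failure probability is at most $\zeta$. The running time is $\mathrm{poly}(\lambda,1/\alpha,1/\epsilon,\log(1/\zeta))$.

Each user sends one message. Her randomizer is private by (1) or by Proposition 1, whatever string was recovered in round 1. Lemma 1 gives $\delta=0$ under DDH and negligible $\delta$ under LWE.

**The lower bound.** Generate $(\mathsf{pp},s)$ at random as in Section 5.2. To generate an example, draw a uniform side $\beta$, a list $\sigma$ of independent random tokens from that side, and an honest proof $\pi$. Output $((\mathsf{pp},\sigma,\pi),\beta)$.

Except with negligible probability over the parameters, the concept belongs to $\mathcal C$ and these examples are labeled correctly. It therefore suffices to bound the learner's average error in this experiment.

Running the learner and testing its hypothesis on a fresh example is an efficient procedure. So each of the following changes affects the average error negligibly.

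1. Simulate $\mathsf{crs}$ and all proofs, using a trapdoor $\mathsf{td}$. This is justified by (T4).
2. Replace $\mathsf{com}$ by an encryption of zeros. Its randomness is no longer needed for proofs, and the secret key for $\mathsf{pk}'$ is never used. This is justified by (T2).

In the resulting experiment, let $v^+=(v,\mathsf{pk}',\mathsf{com},\mathsf{crs},\mathsf{td})$. Its last four components are independent of $(v,s)$. Let $D^\beta$ be the distribution of examples with label $\beta$. Define $N^\beta$ in the same way, but with a uniform string in place of $\sigma$. Then $N^\beta$ can be sampled efficiently from $v^+$.

Examples from $D^\beta$ and $N^\beta$ arise from the same efficient randomized map, applied to a random $\beta$-list or to a uniform string. By Lemma 2, two samples of $D^\beta$ are indistinguishable from two samples of $N^\beta$, given $v^+$.

Theorem 1 now applies with $v^+$ in place of $v$ and with negligible $\nu$. Under $N=(N^0+N^1)/2$, the label is uniform and independent of the input, so every hypothesis has error exactly $1/2$. The average error in the original experiment is therefore at least $1/2-\mathrm{negl}(\lambda)$. The SQ statement follows from the 1-bit simulation in Section 2. ∎

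### D.3 Proof of Theorem 3

**The local learner.** For every position $i_0$,
$$\mathbb E\big[\mathbf 1\{t=1,\ i=i_0\}(2b-1)\big]=\frac{2v_{i_0}-1}{\lambda|v|}.$$
In round 1, estimate these means within $1/(2\lambda|v|)$ by randomized response, with total failure probability $\zeta/4$. Their signs determine $v$.

In round 2, run Algorithm 2. Let $\mathsf{tok}_{\beta,j}(x,b)=(a,b)$ if $t\ne1$ and $x$ has side $\beta$ and index $j$, and let it be $\bot$ otherwise. This produces a token with probability $(1-1/\lambda)/(2\lambda)$, so we may take $\gamma=1/(4\lambda)$. By Proposition 1 the learner recovers $s$, and it outputs $c_{v,s}$. Privacy, running time and failure probability are as in Appendix D.2.

**The lower bound.** Draw $(v,s)$ from Algorithm 1, and split the example distribution into three components.

The first component has $t=1$ and weight $1/\lambda$. It can be sampled from $v$, so we use it unchanged in $N$. The other two have $t\ne1$ and a fixed side $\beta$. For their counterparts in $N$, replace the label by an independent uniform bit.

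Two examples from side $\beta$ can be generated from two random $(\beta,j)$-tokens for each $j$. Applied to uniform strings, the same procedure generates two examples from the counterpart. Lemma 2 therefore gives the hypothesis of Theorem 1 with negligible $\nu$.

Every predictor has error at least $(1-1/\lambda)/2$ under $N$, and the bound follows. ∎

### D.4 Proof of Corollary 1

The simulation of [1] converts a local learner with pure privacy into an SQ learner with polynomially many queries of inverse-polynomial tolerance. It is efficient when the local learner is efficient and its randomizers are transparent. Applying both statements to Theorems 2 and 3 proves part 1.

Part 2 is the lower bound for bit learners, since $\log n=O(\log\lambda)$.

For part 3, every reduction above has size polynomial in $\lambda$ and the learner's size, and loses at most such a polynomial factor in advantage. For any $c'<c$, these quantities and the factor $(T+1)^{3/2}2^{\ell/2}$ are at most $2^{O(\lambda^{c'})}$. Both (2) and the errors of the hybrid steps therefore remain negligible. ∎

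### D.5 Proof of Proposition 2

We implement the rejection sampler of [1] by approximate counting. Let $R$ be a $(1,0)$-private randomizer, given as a circuit with random input bits. Fix any example $z_0$. For $w$ in the support of $R(z_0)$, define
$$\phi_w(z)=\frac{\Pr[R(z)=w]}{3\Pr[R(z_0)=w]}\in[0,1].$$

In one trial, draw $w\leftarrow R(z_0)$ and accept it with probability $\mathbb E_z\phi_w(z)$. The probability of drawing and accepting $w$ is $\frac13\mathbb E_z\Pr[R(z)=w]$. Each trial thus succeeds with probability $1/3$, and an accepted message has exactly the law of a fresh user's message.

Both probabilities in $\phi_w$ can be approximated to any inverse-polynomial relative error in randomized polynomial time with an $\mathsf{NP}$ oracle [26]. If $\mathsf{NP}\subseteq\mathsf{BPP}$, the oracle can be removed. Amplify the success probability, take a union bound over all $z$, and hard-wire the coins. Except with exponentially small probability, this yields a polynomial-size circuit within $\tau$ of $\phi_w$ everywhere. One statistical query of tolerance $\tau$ then gives the acceptance probability within $2\tau$.

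Suppose the local learner has $m$ users, and allow $K$ trials for each. Coupling the trials one by one, the simulated transcript is within total variation distance
$$m\big(2K\tau+(2/3)^K\big)$$
of the true transcript, apart from the exponentially small term. Taking $K=O(\log(2m))$ and $1/\tau=O(mK)$ makes the total at most $0.1$.

Simulate the local learner with accuracy $\alpha/2$ and failure probability $0.1$. Repeat $O(\log(2/\zeta))$ times, estimate each hypothesis's error with one query of tolerance $\alpha/4$, and return the best. Its error is at most $\alpha$ with probability at least $1-\zeta$. ∎

## E Limitations

The separations are conditional. Proposition 2 shows that some assumption is needed, but we do not know whether one-way functions suffice. Our classes are cryptographic constructions, so the results do not decide whether non-transparent randomizers help for familiar classes. Finally, the protocols use two rounds, the first of which recovers the public parameters. Whether an efficient one-round local learner can outperform every efficient SQ learner remains open.
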